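# DETERMINISTIC APPROXIMATIONS FOR MAXIMIZING NONDECREASING SUBMODULAR SET FUNCTIONS UNDER A CARDINALITY CONSTRAINT IN QUASI-POLYLOGARITHMIC ROUNDS

Claude

*Autonomous unpublished manuscript*

Suppose that a nondecreasing submodular function $z$, with $z(\emptyset)=0$, can be evaluated at any subset of an $n$-element set, and that we seek the best subset of at most $K$ elements. The greedy heuristic attains the fraction $1-(1-1/K)^K$ of the optimum, but its $K$ iterations must be performed one after another. The standard methods for reducing the number of rounds depend on random sampling.

For every fixed $\varepsilon>0$ we give a deterministic heuristic that attains the fraction $1-(1-1/K)^K-\varepsilon$ in $(\log n)^{O((\log\log n)^2)}$ rounds. Each round evaluates $z$ at most $2n$ times, so the total number of evaluations is $n^{1+o(1)}$. One run serves all values of $K$. The corresponding bound of Nemhauser, Wolsey and Fisher for submodular functions with increments at least $-\theta$, where $\theta\ge0$, is also recovered to within $\varepsilon$.

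*Key words:* Greedy Algorithm, Parallel Computation, Adaptive Complexity, Derandomization, Submodular Set Functions.

## 1. Introduction

Nemhauser, Wolsey and Fisher [18] analyzed the greedy heuristic for the problem

$$Z_K=\max_{S\subseteq N}\{z(S):|S|\le K\},\tag{1.1}$$

where $|N|=n$ and $z$ is submodular. Put $\alpha=(K-1)/K$. When $z$ is nondecreasing and $z(\emptyset)=0$, their main theorem gives

$$\frac{\text{value of greedy solution}}{Z_K}\ge1-\alpha^K>1-\frac1e .\tag{1.2}$$

No method that uses polynomially many function values guarantees a constant larger than $1-1/e$ for all $K$ [17]. Here we improve the number of sequential steps in which the bound is reached.

We assume that $z$ is given by an oracle that accepts every subset of $N$, feasible or not. A *round* is a batch of evaluations, all specified before any of them is answered. The greedy heuristic is deterministic and uses $O(n)$ evaluations per round, but it takes $K$ rounds.

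With randomization far fewer rounds suffice. Balkanski and Singer [4] obtained a constant ratio in $O(\log n)$ rounds. They also showed that a constant ratio requires $\Omega(\log n/\log\log n)$ rounds of polynomial size. The ratio $1-1/e-\varepsilon$ was reached in logarithmically many rounds in [3], [7], [11] and [12]. Chen, Dey and Kuhnle [9] attain it with high probability in $O(\varepsilon^{-2}\log(n/\varepsilon))$ rounds and $O(n/\varepsilon^2)$ expected evaluations. Some loss $\varepsilon$ is unavoidable, since the ratio $1-1/e$ itself requires $n^{\Omega(1)}$ rounds of polynomial size [16].

Less is known without randomization. The deterministic algorithms of [2], [13] and [15] attain $1-1/e-\varepsilon$ with few evaluations, but they choose their elements one at a time. Berger, Rompel and Shor [6] derandomized a parallel greedy algorithm for set covering, using the explicit set system. Deterministic one-round methods for unconstrained maximization have recently been studied in [1] and [8]. For (1.1) with a general oracle, we know of no published deterministic method that approaches (1.2) with polynomially many evaluations in $o(K)$ rounds.

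Our main result, for nondecreasing $z$ with $z(\emptyset)=0$ and for $0<\varepsilon\le1$, is a deterministic heuristic with

$$\frac{\text{value of parallel greedy solution}}{Z_K}\ge1-\alpha^K-\varepsilon$$

and

$$\text{number of rounds}\le 2^{O((\log\log n)^3)}\,\varepsilon^{-O(\log\log n)} .$$

Each round contains at most $2n$ evaluations. Like the greedy heuristic, ours produces a nested sequence of solutions without being told $K$. The constants in the exponents are large, so the interest of the result is asymptotic.

To explain the method, draw a set $T$ by $b$ independent uniform choices from a pool of candidates. By submodularity, the expected value of $T$ is at least $b$ times the expected increment that a random candidate still offers once $T$ has been chosen. Thus either $T$ is valuable, or it lowers the increments of many candidates, which can then be set aside. Alternatives of this kind underlie [4], [6], [14] and the randomized algorithms above. A set chosen deterministically may do neither, because its members may be redundant only with one another. Most of the paper is devoted to overcoming this difficulty.

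Section 2 contains the inequalities that we need. The principal one says that a small set which lowers the increments on a suitable sample must also lower a certain potential function. In Section 3 we state the alternative above as a selection problem. In Section 4 we solve it by alternating two reductions. Roughly, one takes the square root of the number of candidates, and the other takes the square root of the ratio of candidates to selected elements. Section 5 applies this solution to (1.1), using decreasing thresholds as in Badanidiyuru and Vondrák [2].

Several ingredients have precedents elsewhere. Conditioning until correlations become small, with a potential that limits how often this can be done, is the idea of correlation rounding [5], [19]. Recursion on a sample of square-root size appears in Clarkson's algorithm for linear programming [10]. Razborov [20] bounds submodular complexity measures by accumulating inequalities over the levels of a binary decomposition. We do not use the results of these papers.

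## 2. Some inequalities for submodular set functions

**Definition 2.1.** A function $f$ on the subsets of a finite set $X$ is a *polymatroid function* if it is nondecreasing, $f(\emptyset)=0$, and

$$f(A)+f(B)\ge f(A\cup B)+f(A\cap B),\qquad A,B\subseteq X .$$

It is *bounded* if $f(\{j\})\le1$ for all $j\in X$.

We write $j$ for $\{j\}$ and put $f(A\mid S)=f(A\cup S)-f(S)$. For a polymatroid function, $f(A\mid S)$ is nonincreasing in $S$. Moreover $f(\cdot\mid S)$ is again a polymatroid function, and it is bounded if $f$ is. Define

$$I(A;Y\mid S)=f(A\mid S)-f(A\mid S\cup Y),$$

$$D(A\mid S)=\sum_{j\in A}f(j\mid S)-f(A\mid S).$$

The first quantity is the value that $A$ loses when $Y$ is chosen. The second measures how far $A$ is from being additive. When $f$ is an entropy they are the familiar mutual information and total correlation. We omit $S$ when it is empty.

**Proposition 2.1.** *Let $f$ be a polymatroid function.*

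(a) *$I(A;Y\mid S)$ is nondecreasing in $A$ and in $Y$, and $0\le I(A;Y\mid S)\le f(Y\mid S)$.*

(b) *$D(A\mid S)$ is nonnegative and nondecreasing in $A$.*

**Proof.** Part (a) follows from the definition and the identity $I(A;Y\mid S)=f(Y\mid S)-f(Y\mid S\cup A)$. For (b), we have $D(\emptyset\mid S)=0$, and adding a new element $j$ to $A$ changes $D(A\mid S)$ by $f(j\mid S)-f(j\mid S\cup A)\ge0$. ∎

Consider a rooted tree whose leaves are the elements of $X$ and whose internal nodes each have two children. Identify a node with the set of leaves below it, and let $\mathcal C$ be the family of internal nodes.

**Proposition 2.2.** *If $f$ is a polymatroid function, then for all $U,W,Y,S\subseteq X$,*

$$\sum_{j\in U}I(j;Y\mid S)\le f(Y\mid S)+\sum_{C\in\mathcal C}I(W\cap C;Y\mid S)+\sum_{C\in\mathcal C}D\bigl(U\cap C\mid S\cup(W\cap C)\bigr).\tag{2.1}$$

**Proof.** Replacing $f$ by $f(\cdot\mid S)$, we may take $S=\emptyset$. For each node $C$ put $a(C)=I((U\cup W)\cap C;Y)$.

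Let $C\in\mathcal C$ have children $C_1,C_2$. Set $V=W\cap C$ and $A_k=V\cup(U\cap C_k)$ for $k=1,2$. Then $A_1\cap A_2=V$ and $A_1\cup A_2=(U\cup W)\cap C$. Also $a(C_k)\le I(A_k;Y)$, by Proposition 2.1(a). Submodularity of $f(\cdot\mid Y)$ gives

$$f(A_1\mid Y)+f(A_2\mid Y)\ge f(A_1\cup A_2\mid Y)+f(V\mid Y).$$

Since $I(A;Y)=f(A)-f(A\mid Y)$, it follows that

$$\begin{aligned}
a(C_1)+a(C_2)-a(C)-I(V;Y)&\le f(A_1)+f(A_2)-f(A_1\cup A_2)-f(V)\\
&=f(U\cap C_1\mid V)+f(U\cap C_2\mid V)-f(U\cap C\mid V)\\
&\le D(U\cap C\mid V).
\end{aligned}$$

Sum these inequalities over $C\in\mathcal C$. The terms involving $a$ telescope to $\sum_{j\in X}a(\{j\})-a(X)$. Now $a(\{j\})=I(j;Y)$ for $j\in U$, the other leaf terms are nonnegative, and $a(X)\le f(Y)$. This proves (2.1). ∎

It is convenient to count rounds of a special form.

**Definition 2.2.** In a *sweep* of $f$ we specify one set $A_j$ for each $j\in X$, and then receive all the increments $f(j\mid A_j)$.

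A sweep is a round of at most $2|X|$ evaluations.

**Proposition 2.3.** *Let $f$ be a bounded polymatroid function and $S\subseteq X$.*

(a) *Sweeps of the restrictions of $f(\cdot\mid S)$ to pairwise disjoint subsets of $X$ can be performed together in one sweep of $f$.*

(b) *If the sets $T_k$ are pairwise disjoint and have $q\ge1$ elements each, then*
$$g(H)=\frac1q\,f\Bigl(\bigcup_{k\in H}T_k\Bigm| S\Bigr)$$
*is a bounded polymatroid function, and a sweep of $g$ can be performed in one sweep of $f$.*

**Proof.** In (a), each element is the subject of at most one request. In (b), the properties in Definition 2.1 are immediate from disjointness (compare [18, Proposition 2.5]). An increment $g(k\mid H)$ equals $q^{-1}f(T_k\mid A)$ for a known set $A$. If $T_k=\{j_1,\dots,j_q\}$, then

$$f(T_k\mid A)=\sum_{i=1}^q f(j_i\mid A\cup\{j_1,\dots,j_{i-1}\}).$$

This requires one increment of $f$ for each element of $T_k$. ∎

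## 3. A selection problem

**Definition 3.1.** An *instance* $(f,X,b,\delta)$ consists of a bounded polymatroid function $f$ on a set $X$ of *size* $m=|X|$, an integer $b$ with $1\le b\le m/8$, and a *tolerance* $0<\delta\le1$. Its *ratio* is $r=m/b$. Put

$$\Delta(Y)=\sum_{j\in X}I(j;Y).$$

To *solve* the instance is to produce a subset of $X$ of one of the following two kinds, and to say which kind it is:

(i) a *free* set $T$, with $|T|=b$ and $D(T)\le\delta b$;

(ii) a *blocking* set $Y$, with $|Y|\le2b$ and $\Delta(Y)\ge\delta m/4$.

All our methods for this problem are versions of one procedure. It builds a free set $T$ in pieces and conditions on a larger set $S$.

*The accumulation procedure*

*Initialization.* Set $S=T=\emptyset$. Repeat the following steps.

*Step 1.* Find $f(j\mid S)$ for all $j\in X$ in one sweep. (The first such sweep supplies the values $f(j)$.) If $\Delta(S)\ge\delta m/4$, stop and return $S$ as blocking. Otherwise put

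$$L=\{j\in X-S: I(j;S)\le\delta/2\}.$$

*Step 2.* Call a *rule*, to be specified. It returns either a *waste* set $Y\subseteq X$, possibly empty, or a *gain*. A gain is a set $A\subseteq L$ with $1\le|A|\le b$ and $D(A\mid S)\le\delta|A|/4$.

*Step 3.* Add a waste set to $S$ only. Add a gain $A$ to both $S$ and $T$ if $|T|+|A|<b$. If instead $|T|+|A|\ge b$, add $b-|T|$ elements of $A$ to $T$, stop, and return $T$ as free.

**Lemma 3.1.** *Suppose that, as long as every call has $|L|\ge m/4$, the waste sets returned by the rule have total size at most $b$. Then every call does have $|L|\ge m/4$, and any answer returned by the procedure is correct.*

**Proof.** Suppose that all calls before the current iteration had $|L|\ge m/4$. Then $|S|\le|T|+b\le2b\le m/4$. If the procedure stops in Step 1, the set $S$ is therefore blocking. If it does not stop, then $\Delta(S)<\delta m/4$, so fewer than $m/2$ elements have $I(j;S)>\delta/2$. Hence $|L|\ge m/4$, which completes the induction.

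Now suppose that $T$ is returned. Let $A_1,\dots,A_k$ be the gains, and let $S_i$ be the set $S$ at the time when $A_i$ was found. Put $A_i'=A_i\cap T$. The gains are disjoint, $S_i$ contains all earlier gains, and $\sum_i|A_i|\le2b$. By Proposition 2.1(b) and the definition of $L$,

$$\begin{aligned}
f(T)\ge\sum_i f(A_i'\mid S_i)&\ge\sum_i\Bigl(\sum_{j\in A_i'}f(j\mid S_i)-D(A_i\mid S_i)\Bigr)\\
&\ge\sum_{j\in T}f(j)-\frac{\delta b}2-\frac\delta4\cdot2b .
\end{aligned}$$

Thus $D(T)\le\delta b$. ∎

**Proposition 3.1.** *Every instance can be solved in $b$ sweeps.*

**Proof.** Let the rule return any single element of $L$ as a gain. ∎

## 4. Two reductions for the selection problem

We now give two rules that call on subsidiary instances. The cost of a subsidiary instance is always measured in sweeps of its own function.

### A. Reducing the size

The first rule finds free sets in many disjoint blocks at once, and then treats these sets as the elements of a new instance. If the new instance yields a blocking set, the blocks lose part of their value. This cannot happen often.

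**Proposition 4.1.** *An instance of size $m$, ratio $r$ and tolerance $\delta$ can be solved by means of subsidiary instances of size at most $\sqrt m$, ratio at most $2^{15}r/\delta$ and tolerance $\delta/8$. If each of these takes at most $R$ sweeps, $R\ge1$, the total number of sweeps is at most $(2^{14}r/\delta)^2R$.*

**Proof.** If $\sqrt m\le2^{14}r/\delta$, use Proposition 3.1. Otherwise put

$$p=\Bigl\lceil\frac{\sqrt m}{16}\Bigr\rceil,\qquad q=\Bigl\lfloor\frac b{2^{14}p}\Bigr\rfloor,\qquad u=\Bigl\lfloor\frac{\delta p}{2^8r}\Bigr\rfloor .$$

Since $\sqrt m/16\le p\le\sqrt m$, both quantities being rounded down are at least 1. Using also $b\le m/8\le32p^2$ and $r\ge8$, we obtain

$$\frac b{2^{15}p}\le q\le\frac p{2^9},\qquad \frac{\delta p}{2^9r}\le u\le\frac p{2^{11}} .\tag{4.1}$$

Partition $X$, once and for all, into at most $2\sqrt m$ blocks of at most $2\sqrt m$ elements each.

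Consider a call with $|L|\ge m/4$. The blocks that contain fewer than $\sqrt m/16$ elements of $L$ contain at most $m/8$ elements of $L$ altogether. The remaining blocks contain at least $m/8$, so there are at least $\sqrt m/16$ of them. We can therefore choose sets $L_1,\dots,L_p\subseteq L$, of $p$ elements each, lying in distinct blocks.

*The block rule.* Solve the instances $(f(\cdot\mid S),L_k,q,\delta/8)$, $k=1,\dots,p$, side by side.

(a) If at least $p/2$ of the answers are blocking, return the union of the blocking answers as waste.

Otherwise let $F$ be the set of indices $k$ whose answer is a free set $T_k$, so that $|F|>p/2$. Form the function $g$ of Proposition 2.3(b) and solve $(g,F,u,\delta/8)$. Let $H$ be the answer.

(b) If $H$ is blocking, return $\bigcup_{k\in H}T_k$ as waste.

(c) If $H$ is free, return $\bigcup_{k\in H}T_k$ as a gain.

By (4.1), these subsidiary instances satisfy Definition 3.1. Their sizes are at most $p\le\sqrt m$. Their ratios are $p/q\le2^{15}p^2/b\le2^{15}r$ and $|F|/u\le2^9r/\delta$. We examine the three cases in turn.

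*Case* (a). The waste set $Y$ has at most $2qp\le b/2^{13}$ elements. By Proposition 2.1(a),

$$\Delta(S\cup Y)-\Delta(S)=\sum_{j\in X}I(j;Y\mid S)\ge\frac p2\cdot\frac\delta8\cdot\frac p4\ge\frac{\delta m}{2^{14}} .$$

The quantity $\Delta(S)$ never decreases, and the procedure stops when it reaches $\delta m/4$. So this case occurs at most $2^{12}$ times, with total waste at most $b/2$.

*Case* (b). The waste set $Y$ has at most $2uq$ elements. The sets $T_k$ lie in distinct blocks and $H$ is blocking for $g$. Hence, summing over the blocks $B$,

$$\sum_BI(B;Y\mid S)\ge\sum_{k\in F}I(T_k;Y\mid S)\ge q\cdot\frac\delta8\cdot\frac{|F|}4\ge\frac{\delta qp}{64}.$$

The left-hand side is the amount by which $\sum_Bf(B\mid S)$ falls when $Y$ is added to $S$. This sum lies in $[0,m]$ and never increases. So the case occurs at most $64m/(\delta qp)\le2^{21}r/\delta$ times, with total waste at most $128um/(\delta p)\le b/2$.

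*Case* (c). The returned set $A\subseteq L$ has $uq\le pq\le b$ elements, and

$$D(A\mid S)=\sum_{k\in H}D(T_k\mid S)+q\Bigl(\sum_{k\in H}g(k)-g(H)\Bigr)\le u\,\frac{\delta q}8+q\,\frac{\delta u}8=\frac{\delta|A|}4 .$$

Thus $A$ is a gain. By (4.1), the case occurs at most $\lceil b/(uq)\rceil\le2^{24}r/\delta+1$ times.

The total waste is at most $b$, so Lemma 3.1 applies. There are at most $2^{25}r/\delta$ iterations. By Proposition 2.3, each takes at most $1+2R\le3R$ sweeps of $f$. The stated bound follows. ∎

### B. Reducing the ratio

Proposition 4.1 is useful only when $r$ is small. To reduce $r$, we choose a sample $U$ of intermediate size and solve the problem within $U$. The danger is that we keep finding sets that block the current sample but have little effect on the rest of $X$. Proposition 2.2 limits the number of these failures, provided that the last sum in (2.1) is small. Finding a sample with this property is itself a selection problem, for a different function.

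**Proposition 4.2.** *Let $J=\lceil\log_2m\rceil$. An instance of size $m$, ratio $r$ and tolerance $\delta$ can be solved by means of subsidiary instances of size at most $m$, ratio at most $2^{10}J\sqrt r/\delta$ and tolerance at least $\delta/(64J)$. If each of these takes at most $R$ sweeps, $R\ge1$, the total number of sweeps is at most $2^{20}J^3\delta^{-2}R$.*

**Proof.** If $b<2^{17}J^2/\delta^2$, use Proposition 3.1. Otherwise put

$$q=\Bigl\lfloor\frac{\delta^2b}{2^{17}J^2}\Bigr\rfloor,\qquad s=\bigl\lceil\sqrt{mq}\,\bigr\rceil,\qquad\delta'=\frac\delta{64J}.$$

Then $q\ge\delta^2b/(2^{18}J^2)$ and $q/m\le\delta^2/2^{20}$. Since $\sqrt{mq}\le s\le2\sqrt{mq}$, we have

$$s\le\frac m{2^9},\qquad q\le\frac{\delta s}{2^{10}},\qquad\max\Bigl\{\frac ms,\frac sq\Bigr\}\le2\sqrt{\frac mq}\le\frac{2^{10}J\sqrt r}\delta .\tag{4.2}$$

Fix a tree on $X$ as in Section 2 by repeated halving. Each element then belongs to at most $J$ members of $\mathcal C$. The rule maintains an auxiliary set $W\subseteq X$, initially empty, which is not counted as waste. Define

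$$h_{S,W}(A)=\frac1J\sum_{C\in\mathcal C}f\bigl(A\cap C\mid S\cup(W\cap C)\bigr).$$

This is a bounded polymatroid function of $A$, and its increments are

$$h_{S,W}(j\mid V)=\frac1J\sum_{C\in\mathcal C,\ C\ni j}f\bigl(j\mid S\cup((W\cup V)\cap C)\bigr)=h_{S,W\cup V}(j).\tag{4.3}$$

In particular, a sweep of $h_{S,W}$ can be performed in $J$ sweeps of $f$.

*The tree rule.* Solve the instance $(h_{S,W},L,s,\delta')$.

(a) If the answer is a blocking set $V$, replace $W$ by $W\cup V$ and return the empty set as waste.

Otherwise the answer is a free set $U$. Solve $(f(\cdot\mid S),U,q,\delta/4)$.

(b) If this second answer is blocking, return it as waste.

(c) If it is free, return it as a gain.

When $|L|\ge m/4$, (4.2) shows that both subsidiary instances satisfy Definition 3.1 and the stated bounds. To count the three cases we use two potentials,

$$P=\sum_{j\in X}h_{S,W}(j),\qquad\Phi=\sum_{C\in\mathcal C}f(W\cap C\mid S).$$

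*Case* (a). The potential $P$ lies in $[0,m]$ and does not increase when $S$ or $W$ grows. Since $V$ is blocking, (4.3) shows that this case lowers $P$ by at least $\delta'|L|/4\ge\delta'm/16$. It therefore occurs at most $16/\delta'=2^{10}J/\delta$ times.

Each occurrence raises $\Phi$ by at most $J|V|\le2Js$. Enlarging $S$ cannot raise $\Phi$. Hence all the increases of $\Phi$ add up to at most

$$2^{11}J^2s/\delta .\tag{4.4}$$

*Case* (b). Let $Y$ be the waste set. Since $U$ is free for $h_{S,W}$,

$$\sum_{C\in\mathcal C}D\bigl(U\cap C\mid S\cup(W\cap C)\bigr)=J\Bigl(\sum_{j\in U}h_{S,W}(j)-h_{S,W}(U)\Bigr)\le J\delta's=\frac{\delta s}{64}.$$

Since $Y$ is blocking for the second instance,

$$\sum_{j\in U}I(j;Y\mid S)\ge\frac{\delta s}{16},\qquad f(Y\mid S)\le|Y|\le2q\le\frac{\delta s}{512}.$$

Substituting these three estimates in (2.1) gives

$$\sum_{C\in\mathcal C}I(W\cap C;Y\mid S)\ge\frac{\delta s}{32}.$$

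The left-hand side is the amount by which $\Phi$ falls when $Y$ is added to $S$. Now $\Phi$ starts at zero and is never negative. By (4.4), this case occurs at most $2^{16}J^2/\delta^2$ times. The total waste is therefore at most $2q\cdot2^{16}J^2/\delta^2\le b$.

*Case* (c). The answer $A\subseteq U\subseteq L$ has $q\le b$ elements and satisfies $D(A\mid S)\le\delta q/4$, so it is a gain. This case occurs at most $\lceil b/q\rceil\le2^{18}J^2/\delta^2+1$ times.

Lemma 3.1 applies. There are at most $2^{19}J^2/\delta^2$ iterations. Since $J\ge3$, each takes at most $1+JR+R\le2JR$ sweeps of $f$. ∎

### C. Combining the reductions

**Theorem 4.1.** *Let $n\ge8$ and $\ell=\lceil\log_2\log_2n\rceil$. Every instance of size at most $n$ and tolerance $\delta$ can be solved deterministically in $2^{O(\ell^3)}\delta^{-24\ell}$ sweeps.*

**Proof.** We solve the subsidiary instances recursively, giving the original instance depth 0. At depths $0,\dots,\ell-1$ we use Proposition 4.2. From depth $\ell$ onward we use Propositions 4.1 and 4.2 alternately, beginning with Proposition 4.1.

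Sizes never increase, and each use of Proposition 4.1 reduces the size to at most its square root. After $\ell$ such uses the size would be at most $n^{2^{-\ell}}\le2$, whereas every instance has size at least 8. Thus every instance that occurs has depth less than $3\ell$.

We have $J\le2^\ell$ throughout, so each step divides the tolerance by at most $2^{\ell+6}$. All tolerances are therefore at least

$$\eta=\delta\,2^{-3\ell(\ell+6)}.$$

Put $M=2^{\ell+15}/\eta$. Proposition 4.2 replaces a ratio $r$ by at most $M\sqrt r$, and Proposition 4.1 replaces it by at most $Mr$.

By induction, the ratios at depth $d\le\ell$ are at most $M^2n^{2^{-d}}$. At depth $\ell$ they are thus at most $2M^2\le M^3$. Thereafter a ratio of at most $M^3$ becomes at most $M^4$ under Proposition 4.1, and then at most $M^3$ again under Proposition 4.2. So Proposition 4.1 is applied only with $r\le M^3$.

The factor multiplying $R$ is consequently at most $M^8$ in Proposition 4.1 and at most $M^3$ in Proposition 4.2. The total number of sweeps is at most $(M^8)^{3\ell}=2^{O(\ell^3)}\delta^{-24\ell}$. ∎

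## 5. The parallel greedy heuristic for submodular set functions

Let $f$ be a polymatroid function on $N$, not necessarily bounded, with $n=|N|\ge8$. Fix $0<\gamma\le1/8$, and put $\mu=\max_jf(j)$ and

$$Q=\bigl\lceil\gamma^{-1}\ln(n/\gamma)\bigr\rceil\cdot\bigl\lceil2+4\gamma^{-1}\ln(2n)\bigr\rceil .$$

The heuristic arranges $N$ in a list. We denote by $S$ the set of elements listed so far. When a set is appended, its elements are placed in any fixed order.

*The parallel greedy heuristic*

*Initialization.* Set $S=\emptyset$. Repeat the following steps.

*Step 1.* Find $f(j\mid S)$ for all $j$ in one sweep, and let $\rho$ be the largest of these increments. If $\rho\le\gamma\mu/n$, append $N-S$ and stop.

*Step 2.* Let $\tau$ be the smallest of the numbers $\mu(1-\gamma)^k$, $k=0,1,\dots$, that is at least $\rho$. Put

$$X=\{j: f(j\mid S)>(1-\gamma)\tau\},\qquad b=\Bigl\lfloor\frac{\gamma|S|}{8Q}\Bigr\rfloor .$$

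*Step 3.* If $b=0$, append one element whose increment is $\rho$ (a *greedy* iteration). If $b\ge1$ and $|X|<8b$, append $X$ (a *clearing* iteration). Otherwise solve the instance $(\tau^{-1}f(\cdot\mid S),X,b,\gamma)$ by Theorem 4.1 and append the answer (a *free* or *blocking* iteration, according to the answer).

Observe that $X$ is nonempty and disjoint from $S$. During the run $\tau$ never increases and $b$ never decreases.

**Proposition 5.1.** *There are at most $Q$ clearing and blocking iterations together, and $O(\gamma^{-3}\log^3(n/\gamma))$ iterations in all.*

**Proof.** In Step 2 we have $\tau>\gamma\mu/n$. Hence $\tau$ takes at most $\lceil\gamma^{-1}\ln(n/\gamma)\rceil$ values. Fix one of them.

After a clearing iteration all increments are at most $(1-\gamma)\tau$. So at most one clearing iteration uses this value of $\tau$.

While $\tau$ is unchanged, $X$ can only lose elements, and $\Psi=\sum_{j\in X}f(j\mid S)$ is nonincreasing. Moreover $\tau/2\le\Psi\le\tau|X|\le\tau n$. A blocking iteration lowers $\Psi$ by at least $\gamma\tau|X|/4\ge\gamma\Psi/4$. So at most $1+4\gamma^{-1}\ln(2n)$ blocking iterations use this value of $\tau$. This proves the first assertion.

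There are at most $\lceil8Q/\gamma\rceil$ greedy iterations. A free iteration multiplies $|S|$ by at least $1+\gamma/(16Q)$, so there are $O(\gamma^{-1}Q\log n)$ of those. The second assertion follows. ∎

**Proposition 5.2.** *Let $A^t$ consist of the first $t$ elements of the list. For $1\le K\le n$, let $Z=\max\{f(A):|A|\le K\}$ and $\alpha=(K-1)/K$. Then*

$$Z-f(A^t)\le(\alpha^t+4\gamma)Z,\qquad t=1,\dots,n .$$

**Proof.** Let $O$ attain $Z$. At the beginning of every iteration we have, as in [18],

$$Z-f(S)\le f(O\mid S)\le\sum_{j\in O}f(j\mid S)\le K\rho .\tag{5.1}$$

Consider the iteration that appends the $t$th element. Let $S^*\subseteq A^t$ be the set $S$ at its beginning.

If this iteration stops in Step 1, then (5.1) gives $Z-f(S^*)\le\gamma\mu\le\gamma Z$, which suffices. If it is greedy, then so are all earlier iterations. By (5.1), each of them replaces $Z-f(S)$ by at most $\alpha(Z-f(S))$, and so $Z-f(A^t)\le\alpha^tZ$.

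In the remaining cases $b\ge1$, and therefore $t>|S^*|\ge1/\gamma$. This iteration appends at most $8b\le\gamma|S^*|/Q$ elements, and so does each earlier clearing or blocking iteration. Hence $t\le(1+\gamma)|S^*|$. By Proposition 5.1, the number of elements of $S^*$ that come from greedy or free iterations is at least

$$(1-\gamma)|S^*|\ge(1-2\gamma)t .$$

A set $A$ appended in a greedy or free iteration lies in $X$ and satisfies $D(A\mid S)\le\gamma\tau|A|$. Together with (5.1) and $\rho\le\tau$, this gives

$$f(A\mid S)\ge(1-2\gamma)\tau|A|\ge(1-2\gamma)\frac{|A|}K\bigl(Z-f(S)\bigr).$$

Such an iteration thus multiplies the positive part of $Z-f(S)$ by at most $\exp(-(1-2\gamma)|A|/K)$. No iteration increases it. Writing $x=t/K$, we obtain

$$Z-f(A^t)\le e^{-(1-4\gamma)x}Z .\tag{5.2}$$

It remains to compare this factor with $\alpha^t$. Since $\gamma\le1/8$,

$$e^{-(1-4\gamma)x}-e^{-x}\le4\gamma xe^{-x/2}\le\frac{8\gamma}e\le3\gamma .$$

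From $e^{1/K}\ge1+1/K$ we get $\alpha\ge e^{-1/K}(1-K^{-2})$. Bernoulli's inequality then gives $\alpha^t\ge e^{-x}(1-x^2/t)$, and so

$$e^{-x}-\alpha^t\le\frac{x^2e^{-x}}t\le\frac1t\le\gamma .$$

Substituting the last two estimates in (5.2) completes the proof. ∎

Following [18], let $C(\theta)$ denote the class of submodular functions $z$ with $z(S\cup\{j\})-z(S)\ge-\theta$ for all $S\subseteq N$ and $j\notin S$.

**Theorem 5.1.** *Let $n\ge8$ and $\ell=\lceil\log_2\log_2n\rceil$. There is a deterministic algorithm that, given $0<\varepsilon\le1$, $\theta\ge0$ and an oracle for $z\in C(\theta)$ on all subsets of $N$, finds sets $S^1\subseteq\dots\subseteq S^n\subseteq N$ with $|S^t|\le t$ and has the following properties.*

(a) *For all $K,t\in\{1,\dots,n\}$, with $\alpha=(K-1)/K$,*

$$Z_K-z(S^t)\le(\alpha^t+\varepsilon)\bigl(Z_K-z(\emptyset)+K\theta\bigr)-(K-t)\theta .\tag{5.3}$$

(b) *It uses $2^{O(\ell^3)}\varepsilon^{-O(\ell)}$ rounds of at most $2n$ evaluations each. The implied constants are absolute.*

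Apart from the term $\varepsilon$, inequality (5.3) with $t=k+1$ is the bound of [18, Theorem 4.1(b)], and with $t=K$ it is the bound of [18, Theorem 4.2]. The case announced in Section 1 is obtained by taking $\theta=0$ and $t=K$. We record it for fixed $\varepsilon$ before giving the proof.

**Theorem 5.2.** *Fix $\varepsilon>0$. Let $z$ be nondecreasing and submodular, with $z(\emptyset)=0$, and be given by an oracle on all subsets of $N$. Then a solution of* (1.1) *of value at least $(1-\alpha^K-\varepsilon)Z_K$ can be found deterministically, for all $K$ at once, in $(\log n)^{O((\log\log n)^2)}$ rounds and with $n^{1+o(1)}$ evaluations.*

**Proof of Theorem 5.1.** Let $N'$ be a set of $n$ new elements, and define

$$f(A)=z(A\cap N)-z(\emptyset)+\theta|A|,\qquad A\subseteq N\cup N' .$$

Since $z\in C(\theta)$ and $\theta\ge0$, this is a polymatroid function. Any feasible set of (1.1) can be filled up to cardinality $K$ with elements of $N'$. Therefore

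$$\max\{f(A):|A|\le K\}=Z_K-z(\emptyset)+K\theta .$$

Apply the parallel greedy heuristic to $f$ with $\gamma=\varepsilon/8$, and put $S^t=A^t\cap N$. Then $f(A^t)=z(S^t)-z(\emptyset)+t\theta$, and Proposition 5.2 gives (5.3).

The increments of the elements of $N'$ are known, so a sweep of $f$ needs at most $2n$ evaluations of $z$. Doubling the ground set increases $\ell$ by at most one. By Proposition 5.1 and Theorem 4.1, the number of sweeps is at most

$$O\bigl(\gamma^{-3}\log^3(n/\gamma)\bigr)\cdot2^{O(\ell^3)}\gamma^{-24(\ell+1)}=2^{O(\ell^3)}\varepsilon^{-O(\ell)} .$$

This proves (b). ∎

No exhaustive search takes place between rounds. The work accompanying each sweep consists of a number of arithmetic operations, comparisons and set operations that is polynomial in $n$.

## 6. Future work

For fixed $\varepsilon$ our bound on the number of rounds is quasi-polynomial in $\log n$, whereas randomized methods need only $O(\log n)$ rounds. We have not determined whether a deterministic method with polynomially many evaluations can manage with $(\log n)^{O(1)}$ rounds. A sharper choice of parameters will not settle this, because our recursion has depth of order $\log\log n$ and every use of the tree rule costs a power of $J$.

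The tree rule also evaluates $z$ on sets that may be much larger than $K$. It would be of interest to obtain a comparable result using feasible sets only, and to extend Theorem 5.2 from the cardinality constraint to an arbitrary matroid.
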